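# The Computational Price of Open Set Label Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Open Set Label Shift (OSLS), the frequencies of $k$ known classes change and an unseen class enters the target data. Separability of the new class makes it identifiable. We ask whether it can also be found efficiently. Suppose that its boundary could be learned from labeled data by a statistical query learner of cost $T$. For $k=1$, which is Positive-Unlabeled (PU) learning, a classical reduction removes the need for novel labels at polynomial cost. Its direct extension is exponential in $k$.

We give a black-box reduction whose cost, for every fixed accuracy, is quasi-polynomial in $k$ and $T$. It allows arbitrary class-conditionals and arbitrary label shift, and needs no anchor regions or rank condition. With bounded importance weights the cost is $k^{O(\log T)}$. We prove that this exponent is optimal for statistical query algorithms up to a doubly logarithmic factor, even for deciding whether a novel class is present. In this model, OSLS therefore has no polynomial reduction to PU learning. Finally, we show that a cost quasi-polynomial in the inverse error as well would imply the log-rank conjecture.

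## 1 Introduction

Consider a laboratory that sorts tissue samples into hundreds of known types. At a new site the types occur in different proportions, and some samples belong to a type that nobody has labeled. Suppose that the new type would be easy to recognize if labels for it were available. How much harder is it to recognize without them?

Garg, Balakrishnan and Lipton [9] formalized this setting as Open Set Label Shift. They gave two sufficient conditions for identifiability. Under *strong positivity*, each known class has a region of its own. Under *separability*, the known classes may overlap, but the novel class avoids all of them. Their PULSE method relies on the first condition: it estimates the label shift from pure regions of a source classifier and then solves one PU problem.

Separability leaves a circular dependence. Estimating the label shift requires removing the novel examples, and finding those examples by PU learning requires the label shift. Trying every candidate label distribution on a grid breaks the circle, at a cost exponential in $k$.

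In this work, we show that the general cost of breaking the circle is quasi-polynomial.

First, we reduce separable OSLS to supervised statistical query (SQ) learning (Section 4). For halfspaces, this gives a quasi-polynomial time algorithm at every fixed accuracy, with no margin or distributional assumption. To our knowledge, no general reduction with subexponential dependence on $k$ was known.

The reduction does not estimate the label shift (Section 5). It trains a discriminator among the $k$ source classes and the target, and uses the supervised learner to find calibration errors. When no more errors are found, thresholding the discriminator identifies the novel class.

Next, we prove that a quasi-polynomial cost is necessary (Section 6). There are classes for which supervised learning and PU learning have polynomial SQ cost, while OSLS costs $k^{\Omega(\log k/\log\log k)}$. This holds even if a third of the target is novel and all importance weights lie in $[1/3,2]$.

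Finally, we relate the dependence on accuracy to the log-rank conjecture. All proofs are in the appendices.

## 2 Related Work

**Open Set Label Shift.** Sanderson and Scott [21] estimate the target proportions through $k$ mixture proportion problems. The guarantees of [9] assume a classifier with pure top bins for estimation, and a Gaussian model with known proportion for classification. Liu et al. [19] obtain asymptotic inference under a density ratio model. These works do not bound the computational cost of the distribution-free problem.

**PU Learning.** Our closest predecessor is Denis, Gilleron and Letouzey [7]. They show that classes learnable in the SQ model of Kearns [15] are learnable from positive and unlabeled data, by searching over one unknown proportion. Theorems 1 and 2 describe what becomes of that result with $k$ unknown proportions.

**Novel classes under general shift.** Wald and Saria [23] and Chaudhari et al. [6] study separable novel classes under broader shifts. They give statistical guarantees for constrained learning rules and analyze a linear Gaussian model. The efficient algorithm of Lee et al. [17] for learning from positive samples requires low-degree approximations under a reference distribution. Learning under arbitrary covariate shift is as hard as learning DNF even for conjunctions [14], and the recent polynomial-time algorithm for halfspaces uses membership queries [16].

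**Other related work.** Our outer loop is the standard boosting procedure for multicalibration [13, 22]. Polynomial calibration tests appear in [11, 12]. Running an SQ learner against a reference distribution to extract a distinguishing query is also standard [8].

Our treatment of unbounded importance weights is inspired by Yannakakis's protocol for clique versus independent set [24], whose quasi-polynomial behavior is known to be necessary [2], and by correlation rounding [3]. It uses multiplicative weights [1]. The lower bound uses the Parseval argument of [4] and the blockwise density argument of [10].

## 3 Open Set Label Shift with a Learnable Boundary

**Notation.** For a measure $\mu$, write $\mu[g]=\int g\,d\mu$, and write $g\mu$ for the measure with density $g$. For a tuple $I=(i_1,\dots,i_\ell)$, let $a^I=a_{i_1}\cdots a_{i_\ell}$, with $a^\emptyset=1$.

Let $P_j=p_s(\cdot\mid y=j)$ and $\pi_j=p_t(y=j)$. Under OSLS, the target input distribution is

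$$Q=\sum_{j=1}^k\pi_jP_j+N,\tag{1}$$

where the novel part $N$ is a nonnegative measure of mass $\pi_{k+1}$. We also write $P_0=Q$.

**Definition 1 (Separable OSLS).** Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$. An instance is *$\mathcal H$-separable* if some $h\in\mathcal H$ has $N(h=0)=0$ and $P_j(h=1)=0$ for $j=1,\dots,k$. The *error* of a detector $\hat h$ is $Q(\hat h\ne h)$.

This is the separability condition of [9] without its rank requirement.

A statistical query names $j\in\{0,\dots,k\}$ and a function $g:\mathcal X\to[-1,1]$. It returns $P_j[g]$ up to an additive tolerance. An algorithm has *cost* $C$ if it makes at most $C$ queries, each with tolerance at least $1/C$. It can then be run with $\mathrm{poly}(C)$ samples from each source class and from the target.

**Definition 2 (Learner).** A *learner of cost $T$* for $\mathcal H$ makes at most $T$ queries of tolerance $1/T$ about labeled pairs $(x,h(x))$. For every $h\in\mathcal H$, every distribution of $x$ and all valid answers, it outputs a classifier of error at most $1/4$ with probability at least $2/3$. It is *time-efficient* if running it, and evaluating its queries and output, takes time at most $T$.

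If $\pi$ is known, labeled queries on the target can be simulated:

$$\mathbb E_{x\sim Q}\,g(x,h(x))=Q[g(\cdot,1)]+\sum_{j=1}^k\pi_jP_j[g(\cdot,0)-g(\cdot,1)].\tag{2}$$

Any additional difficulty therefore comes from not knowing the label shift.

## 4 Reduction of OSLS to Supervised Learning

**Theorem 1 (Reduction).** *Let $k,T\ge2$ and $\epsilon\in(0,1/2)$, and let $\mathcal H$ have a learner of cost $T$. There is an SQ algorithm that uses the learner as a black box and, on every $\mathcal H$-separable instance, outputs a detector of error at most $\epsilon$ with probability at least $0.99$.*

*(i) Under arbitrary label shift, its cost is*
$$\exp\!\big(O(\epsilon^{-16}\log^4(k/\epsilon)\log^4T)\big).$$

*(ii) Given an integer $W\ge1$ and a probability vector $p$ with $\pi_j\le Wp_j$ for all $j\le k$, its cost is*
$$(k/\epsilon)^{O(W\log T/\epsilon)}.$$

*If the learner is time-efficient, the same bounds hold for running time, with unit-cost real arithmetic.*

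When $p$ is the source label distribution, $W$ bounds the usual importance weights. Halfspaces over $b$-bit points in $\mathbb R^d$ have a time-efficient learner with $T=\mathrm{poly}(d,b)$ [5]. For fixed $\epsilon$, a linearly separable novel class can thus be found in time $\exp(\mathrm{polylog}(kdb))$.

The detector reduces both goals of OSLS to their closed-set counterparts.

**Corollary 1.** *Let $\hat h$ have error at most $\epsilon$, and let $F:\mathcal X\to[k]$ be any classifier.*

*(a) $|Q(\hat h=1)-\pi_{k+1}|\le\epsilon$.*

*(b) Let $C_{ij}=P_j(F=i)$ and $q_i=Q(\hat h=0,F=i)$. If $C$ is invertible, then $\|C^{-1}q-(\pi_j)_{j\le k}\|_1\le\epsilon\|C^{-1}\|_{1\to1}$.*

*(c) Predicting $k+1$ where $\hat h=1$, and $F$ elsewhere, has target error at most $\sum_{j\le k}\pi_jP_j(F\ne j)+\epsilon$.*

All three claims follow because $\mathbf 1_{h=0}\,Q=\sum_{j\le k}\pi_jP_j$, and replacing $h$ by $\hat h$ affects mass at most $\epsilon$. The estimator in (b) is that of Lipton et al. [18].

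## 5 A Calibration Framework for OSLS

**Overview of the framework.** Let $\lambda=\sum_{j=0}^kP_j$. We maintain a discriminator $f=(f_0,\dots,f_k):\mathcal X\to[0,1]^{k+1}$, where $f_j$ models $dP_j/d\lambda$. It *passes* a test function $g$ if

$$|P_j[g]-\lambda[f_jg]|\le\eta\qquad\text{for }j=0,\dots,k.$$

The parameters are

$$M=\frac{16k(k+1)}{\epsilon},\quad\delta=\frac{\epsilon}{16},\quad\gamma=\frac{\delta}{20},\quad\tau=\frac1{100T},\quad L=\Big\lceil\frac{\ln(1/\tau)}{\gamma}\Big\rceil,\quad\eta=\frac{\tau\delta\zeta}{M^{2L}},$$

with $\zeta\in(0,1)$ specified in Propositions 1 and 2. Set $u_j=p_j/2+1/(2k)$, taking $p$ uniform in case (i). Define

$$\bar f=\sum_{j=1}^ku_jf_j,\qquad\bar P=\sum_{j=1}^ku_jP_j,\qquad S=\{\bar f\ge2/M\}.$$

Our detector is $\hat h=\mathbf 1_{S^c}$. We show that if its error exceeds $\epsilon$, then a failed test can be found.

**Describing the missed novel examples.** On $S$, define

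$$\mu=(f_0+\bar f)\lambda,\qquad a_j=\frac{f_j+\bar f}{f_0+\bar f}\in[1/M,M],\qquad c=\frac{\bar f}{f_0+\bar f}\in[1/M,1].$$

Functions on $S$ are extended by zero when used as tests. The analysis also uses two quantities unknown to the algorithm:

$$w_j=\pi_j+\tfrac12\pi_{k+1}u_j,\qquad\phi=\sum_{j=1}^kw_ja_j.$$

Since $\sum_jw_j=1-\pi_{k+1}/2\le1$, we have $(1-\phi)(f_0+\bar f)=f_0-\sum_j\pi_jf_j$. Hence every passed test $g$ supported in $S$ satisfies

$$\big|N[g]-\mu[(1-\phi)g]\big|\le2\eta,\qquad\big|\bar P[g]-\mu[cg]\big|\le\eta.\tag{3}$$

Thus $1-\phi$ acts as the density of the missed novel examples, although it need not be nonnegative pointwise.

A *cell* is a function $\rho:S\to[0,1]$. Let $G(\rho)=\mu[\rho(1-\delta-\phi)]$.

Suppose $f$ passes $\mathbf 1_S$ and $\mathbf 1_{S^c}$. Off $S$ we have $f_j\le2k\bar f<4k/M$, so $P_j(S^c)\le\epsilon/4+\eta$ for $j\ge1$. If $\hat h$ has error above $\epsilon$, then $N(S)>\epsilon/2$. With (3), this gives

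$$\mu[1]\le2+2\eta\le3,\qquad G(1)\ge\epsilon/2-2\eta-3\delta\ge\delta.\tag{4}$$

**Using the learner to find failed tests.** Call a cell *clean* if

$$\mu[\rho]\ge\zeta\qquad\text{and}\qquad\mu[\rho\phi^L]\le\tau\mu[\rho].$$

To *run the learner on $\rho$*, answer each query $g$ as though labels were fair coins. That is, return an estimate within $\tau$ of

$$\frac{\mu[\rho\,(g(\cdot,0)+g(\cdot,1))]}{2\mu[\rho]}.$$

Stop the run if it exceeds its budget. The *tests of the run* are $\rho g'/c$ and $\rho g'a^I$ for $|I|<L$. Here $g'$ ranges over the constant $1$, the output classifier, and both sections $g(\cdot,y)$ of every query.

**Lemma 1.** *If $\rho$ is clean, then $f$ fails a test of the run with probability at least $2/3$.*

Intuitively, the nonnegative weight $1+\phi+\dots+\phi^{L-1}$ cancels the unknown factor $1-\phi$ on a clean cell. If all tests were passed, a distribution of novel examples and a distribution of known examples would look identical to a learner that must separate them.

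**Finding a clean cell without the label shift.** Cleanliness depends on $\pi$. The main step is to build a short list of cells that works for every $\pi$.

**Proposition 1 (Bounded importance weights).** *In case (ii), set $\zeta=\frac\delta2\,4^{-L}(k+1)^{-6WL}$. If (4) holds, some product of $6WL$ functions from $\{1-c,\ u_1a_1/2,\dots,u_ka_k/2\}$ is a clean cell.*

**Proposition 2 (Arbitrary label shift).** *There are $\Gamma=\exp(O(\epsilon^{-12}(L\ln M)^4))$, a choice $\zeta\ge1/\Gamma$, and a procedure of cost and time at most $\Gamma$ with the following property. Given $f$, it lists cells and auxiliary tests, the latter bounded by $M^{2L}$. If (4) holds and $f$ passes the auxiliary tests, some listed cell is clean.*

To see the idea, suppose a cell is not clean. The monomials of $\phi^L$ then describe subpopulations on which $\phi$ averages nearly $1$. If two of them were approximately independent, their excesses over the mean would add. Then $\phi$ would average more than $1$ on their intersection, giving it negative novel mass. So they must be dependent, and their dependence tells us how to split the cell.

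> **Algorithm 1: Novel class detection by calibration**
>
> 1. Initialize $f=0$.
> 2. Form $S$ and the lists from Proposition 1 or 2.
> 3. Run the learner $R$ times independently on each cell, with $R$ as in Appendix A.3.
> 4. Collect the tests of these runs, the auxiliary tests, $\mathbf 1_S$ and $\mathbf 1_{S^c}$. Estimate every discrepancy $P_j[g]-\lambda[f_jg]$ within $\eta/4$.
> 5. If some estimate exceeds $\eta/2$ in absolute value, add $\pm\eta g/(4(k+1)M^{4L})$ to that $f_j$, using the sign of the estimate. Clip to $[0,1]$ and return to Step 2.
> 6. Output $\hat h=\mathbf 1_{S^c}$.

## 6 Limits of Reductions for OSLS

We now show that the product $\log k\cdot\log T$ in Theorem 1(ii) is inherent.

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,C_0>0$ such that the following holds whenever $k,T\ge2$ and $\min(k,T)\ge(100\ln kT)^{C_0}$. Some class $\mathcal H$ on a finite domain is SQ-learnable to any error $\epsilon$ at cost $T/(4\epsilon)$. Yet any SQ algorithm that distinguishes, with success probability $2/3$, between $\mathcal H$-separable instances with*

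*(a) no label shift and no novel class, and*

*(b) novel prevalence at least $1/3$ and all weights $\pi_j/p_s(y=j)$ in $[1/3,2]$,*

*has cost at least*
$$k^{\,c_0\log T/\log\log(kT)}.$$
*The instances have at most $k$ source classes, each of source probability at least $1/(5k)$.*

For fixed $\epsilon\le1/10$ and fixed $W\ge2$, the worst-case SQ cost of OSLS in this range therefore lies between $k^{\Omega(\log T/\log\log kT)}$ and $k^{O(\log T)}$.

Taking $T=k$ separates OSLS from PU learning. For the same class, PU learning has polynomial SQ cost [7]. By (2), so does OSLS once $\pi$ is revealed.

Theorem 1 has $1/\epsilon$ in the exponent. Replacing it by $\log(1/\epsilon)$ would have a consequence outside learning theory. The log-rank conjecture asserts that every Boolean matrix of real rank $r$ has deterministic communication complexity $\mathrm{polylog}(r)$.

**Theorem 3 (Dependence on accuracy).** *Suppose that, for every class with a learner of cost $T$, separable OSLS with importance weights at most $2$ can be solved to error $\epsilon$ at SQ cost $\exp(\mathrm{polylog}(kT/\epsilon))$. Then the log-rank conjecture holds.*

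## 7 Conclusion

A separable novel class that can be learned from labeled statistical queries can also be learned without target labels, under any label shift. At fixed accuracy the overhead is quasi-polynomial, and no general SQ method makes it polynomial. Anchor regions and a prior estimate of the label shift are unnecessary, because calibrating a discriminator suffices.

### 7.1 Limitations and Future Work

Our results are theoretical, and Algorithm 1 is not practical with the stated parameters. We assume exact separability and exact invariance of the class-conditionals.

The bounds nearly match for bounded importance weights. For arbitrary shift, the optimal powers of the logarithms remain open. The lower bound concerns SQ algorithms and a constructed class whose learner is efficient in queries, though not necessarily in time. It leaves open a polynomial-time algorithm for halfspaces.

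## A Proofs for the Calibration Framework

### A.1 Proof of Lemma 1

Let $\psi=\sum_{i<L}\phi^i\ge0$ and $\mu_\rho=\rho\mu/\mu[\rho]$. Call a function $g$ with $|g|\le1$ *verified* if $f$ passes $\rho g/c$ and all $\rho ga^I$ with $|I|<L$.

We have $\phi^i=\sum_{|I|=i}w^Ia^I$ and $\sum_{|I|=i}w^I\le1$. For verified $g$, (3) therefore gives

$$\big|N[\rho\psi g]-\mu[\rho(1-\phi^L)g]\big|\le2L\eta,\qquad\big|\bar P[\rho g/c]-\mu[\rho g]\big|\le\eta.$$

Since $\rho$ is clean and $2L\eta\le\tau\zeta$, both $N[\rho\psi g]$ and $\bar P[\rho g/c]$ lie within $2\tau\mu[\rho]$ of $\mu[\rho g]$.

If the constant $1$ is not verified, we are done. Otherwise, normalize $(\rho/c)\bar P$ and $\rho\psi N$ to probability measures $D_0$ and $D_1$. Every verified $g$ satisfies

$$|D_y[g]-\mu_\rho[g]|\le\frac{4\tau}{1-2\tau}\le5\tau\qquad(y=0,1).\tag{5}$$

Moreover, $h=y$ almost surely under $D_y$. Let $D=(D_0+D_1)/2$, labeled by $h$.

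Consider the oracle for $D$ that returns our simulated answer when it is within $1/T$ of the truth, and returns the truth otherwise. This oracle is valid. With it, the learner outputs a classifier of error at most $1/4$ with probability at least $2/3$.

Now suppose all tests of the simulated run are passed. By (5), every simulated answer is within $6\tau\le1/T$ of the truth, so the two runs coincide. Any output $g$ then has error

$$\tfrac12\big(D_0[g]+1-D_1[g]\big)\ge\tfrac12-5\tau>\tfrac14.$$

Hence all tests are passed with probability at most $1/3$. ∎

### A.2 Proof of Proposition 1

Put $\chi_0=1-c$ and $\chi_j=u_ja_j/2$. These functions are nonnegative and sum to $1$, because $\sum_ju_ja_j=2c$. Since $w_j\le3Wu_j$, the coefficients in

$$1-\frac{\phi}{6W}=\chi_0+\sum_{j=1}^k\Big(1-\frac{w_j}{3Wu_j}\Big)\chi_j$$

lie in $[0,1]$. Thus $\omega=(1-\phi/6W)^{6WL}$ is a combination of the $(k+1)^{6WL}$ listed products, with coefficients in $[0,1]$.

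By (4), $\bar\phi=\mu[\phi]/\mu[1]\le1-\delta$ and $\mu[1]\ge\delta$. Let $\bar\omega=(1-\bar\phi/6W)^{6WL}\ge4^{-L}$. Jensen's inequality gives $\mu[\omega]\ge\bar\omega\mu[1]$.

Where $\phi\ge\bar\phi$,

$$\omega\phi^L\le\bar\omega\,e^{-L(\phi-\bar\phi)}e^{L(\phi-1)}\le\bar\omega\,e^{-L\delta}.$$

Elsewhere, $\omega\phi^L\le\omega e^{-L\delta}$. Hence $\mu[\omega\phi^L]\le2e^{-L\delta}\mu[\omega]\le\frac\tau2\mu[\omega]$. Expanding $\omega$, some listed $\rho$ satisfies

$$\mu[\rho(\tau-\phi^L)]\ge\frac\tau2\,\mu[\omega]\,(k+1)^{-6WL}\ge\tau\zeta.$$

This implies both conditions for a clean cell. ∎

### A.3 Proof of Theorem 1

All tests are bounded by $B=M^{2L}$. The potential $\sum_j\lambda[(f_j-dP_j/d\lambda)^2]$ starts at most $k+1$.

Each update uses a discrepancy of magnitude at least $\eta/4$, with the correct sign. With step size $s=\eta/(4(k+1)B^2)$, the potential drops by at least

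$$\frac{s\eta}{2}-s^2(k+1)B^2=\frac{\eta^2}{16(k+1)B^2}.$$

Clipping cannot increase it. So there are at most $n_*=1+16(k+1)^2B^2/\eta^2$ rounds. Set $R=\lceil\ln(100n_*)\rceil$.

Consider a round in which $\hat h$ has error above $\epsilon$. Any failed test triggers an update. If $\mathbf 1_S$, $\mathbf 1_{S^c}$ and the auxiliary tests are passed, then (4) holds and the list contains a clean cell. By Lemma 1, the algorithm stops in this round with probability at most $3^{-R}$. A union bound over rounds proves correctness.

Expectations under $\mu$ are obtained by querying each $P_j$. Normalized estimates need to be accurate only on cells of mass at least $\zeta$. On lighter cells, any values in the permitted ranges will do.

The total cost is therefore polynomial in the list size, $T$, $M^L$ and $1/\zeta$. Since $L=O(\log T/\epsilon)$, the two bounds follow.

For running time, store $f$ as its sequence of updates. Each update is evaluated at $x$ from $x$ and the preceding value $f(x)$. Evaluation time thus grows additively over rounds. ∎

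## B Proof of Proposition 2

Set

$$\xi=\gamma^2/7,\qquad\kappa=\xi^2/24,\qquad K=4k^L+2.$$

Write $\sigma\in[k]^L$ as $\sigma=Ij$, with $I\in[k]^{L-1}$ and $j\in[k]$. The four *parts* of $\sigma$ are the tuples $\emptyset$, $I$, $j$ and $\sigma$.

Fix a cell $\rho$ of positive mass, and let $\mathbb E_\rho$ denote expectation under $\rho\mu/\mu[\rho]$. For tuples $A$, define

$$R_A=\frac{a^A}{\mathbb E_\rho a^A},\qquad\nu(\sigma)=\frac{w^\sigma\,\mathbb E_\rho a^\sigma}{\mathbb E_\rho\phi^L}.$$

The probability distribution $\nu$ on $[k]^L$ is unknown to the algorithm.

A *partition* is a family $\chi=(\chi_m)$ of nonnegative functions on $S$ that sum to $1$. Let $\chi(A)$ be the probability vector $(\mathbb E_\rho[R_A\chi_m])_m$, and let

$$\Delta_\chi(\sigma)=\max_{A\text{ part of }\sigma}\|\chi(A)-\chi(\emptyset)\|_1.$$

### B.1 Constructing the lists

Estimate the normalizing constants to obtain multiples $\hat R_A$ of $a^A$ with $R_A/2\le\hat R_A\le R_A$. For a distribution $v$ on $[k]^L$, put

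$$g_v=\sum_{\sigma'}v(\sigma')\sum_{B\text{ part of }\sigma'}\hat R_B,\qquad Y=\{g_v\le4/\xi\}.$$

Since $\mathbb E_\rho g_v\le4$, we have $\mathbb E_\rho\mathbf 1_{Y^c}\le\xi$. The *partition of $v$* has $K$ pieces:

- $\frac\xi4v(\sigma')\hat R_B\mathbf 1_Y$, for each $\sigma'$ and each part $B$ of $\sigma'$;
- $\mathbf 1_{Y^c}$;
- $(1-\xi g_v/4)\mathbf 1_Y$.

Its auxiliary tests are $\rho\mathbf 1_Ya^Ia^{I'}$ for $I,I'\in[k]^{L-1}$.

Define

$$\alpha(A,B)=\mathbb E_\rho[\mathbf 1_YR_AR_B],\qquad t(\sigma,\sigma')=\min\Big\{1,\ \max_{A,B}|\alpha(A,B)-\alpha(\emptyset,B)|\Big\},$$

where $A$ and $B$ range over the parts of $\sigma$ and $\sigma'$, respectively. Compute estimates $\hat t\in[0,1]$ within $\xi$ of $t$. For each $\sigma$, the distribution $v$ has a *successor*

$$v_\sigma(\sigma')\propto v(\sigma')\big(1+\xi\hat t(\sigma,\sigma')\big).$$

Starting from the uniform distribution, generate all distributions reachable in at most $\lceil L\ln k/\xi^2\rceil$ successor steps. The *children* of $\rho$ are the cells $\rho\chi_m$, over all pieces of the partitions of these distributions.

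We list all descendants of the cell $1$ down to a depth $d$ fixed in B.3, along with all auxiliary tests. When $\mu[\rho]\ge\zeta$, the estimates above require inverse tolerance $\mathrm{poly}(M^L/\zeta)$. For lighter cells, arbitrary positive normalizers still define valid partitions, and the analysis does not use them.

For the rest of this appendix, assume that $f$ passes all auxiliary tests.

### B.2 A cell that is not clean has an informative partition

**Lemma 2.** *Suppose $\mu[\rho]\ge\zeta$, $\mathbb E_\rho\phi\le1-\delta$ and $\mathbb E_\rho\phi^L>\tau$. Then some partition generated for $\rho$ has $\mathbb E_{\sigma\sim\nu}\Delta_\chi(\sigma)\ge\kappa$.*

*Proof.* Call $v$ *uninformative* if its partition has $\mathbb E_\nu\Delta_\chi<\kappa$. We show that every uninformative $v$ has a successor closer to $\nu$.

**Part 1: Consequences of being uninformative.** The first $4k^L$ pieces give

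$$\|\chi(A)-\chi(\emptyset)\|_1\ge\frac\xi8\,\mathbb E_{\sigma'\sim v}\sum_{B\text{ part of }\sigma'}|\alpha(A,B)-\alpha(\emptyset,B)|.$$

Summing over the three nonempty parts of $\sigma$ and averaging,

$$\mathbb E_{\sigma\sim\nu,\,\sigma'\sim v}\,t(\sigma,\sigma')\le24\kappa/\xi=\xi.\tag{6}$$

The piece $\mathbf 1_{Y^c}$ gives, for every part $B$ of $\sigma'$,

$$0\le1-\alpha(\emptyset,B)\le\xi+\Delta_\chi(\sigma').\tag{7}$$

**Part 2: Independence would force negative novel mass.** We claim that, for independent $\sigma,\sigma'\sim\nu$,

$$\mathbb E\,t(\sigma,\sigma')\ge5\xi.\tag{8}$$

Suppose not. Call $(\sigma,\sigma')$ *regular* if $|\alpha(A,B)-1|\le\gamma$ for all parts $A$ of $\sigma$ and $B$ of $\sigma'$. This relation is symmetric. By (7),

$$\mathbb E\min\Big\{1,\max_{A,B}|\alpha(A,B)-1|\Big\}\le5\xi+\xi+\kappa\le\gamma^2.$$

By Markov's inequality, a pair is regular with probability at least $1-\gamma$.

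Define $b_I(j)=w_j\mathbb E_\rho[R_Ia_j]$. Write $b_I(J)=\sum_{j\in J}b_I(j)$ and $|b_I|=b_I([k])$. Then

$$\nu(j\mid I)=\frac{b_I(j)}{|b_I|},\qquad\nu(I)=\frac{w^I\,\mathbb E_\rho[a^I]\,|b_I|}{\mathbb E_\rho\phi^L},\qquad w_jR_Ia_j=b_I(j)R_{Ij}.\tag{9}$$

By Hölder's inequality and the choice of $L$,

$$\mathbb E_\nu\frac1{|b_I|}=\frac{\mathbb E_\rho\phi^{L-1}}{\mathbb E_\rho\phi^L}\le(\mathbb E_\rho\phi^L)^{-1/L}\le\tau^{-1/L}\le\frac1{1-\gamma}.$$

Cauchy–Schwarz now gives $\mathbb E\big[|b_I|\,\mathbf 1_{\text{regular}}\big]\ge(1-\gamma)^3$.

For given $I,I'$, let

$$J=\{j:(Ij,I'i)\text{ is regular for some }i\},\qquad J'=\{j:(Ii,I'j)\text{ is regular for some }i\}.$$

We have $b_I(J)\ge|b_I|\Pr[\text{regular}\mid I,I']$, and likewise for $b_{I'}(J')$. We can therefore fix $I,I'$ with

$$b_I(J)+b_{I'}(J')\ge2(1-\gamma)^3.\tag{10}$$

In particular, they extend to a regular pair, so $\alpha(I,I')\le1+\gamma$.

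By (9),

$$w_j\mathbb E_\rho[\mathbf 1_YR_IR_{I'}a_j]=b_I(j)\,\alpha(Ij,I')=b_{I'}(j)\,\alpha(I,I'j).$$

This is at least $(1-\gamma)b_I(j)$ for $j\in J$, and at least $(1-\gamma)b_{I'}(j)$ for $j\in J'$. For $j\in J\cap J'$,

$$(1-\gamma)b_{I'}(j)\le b_{I'}(j)\,\alpha(\emptyset,I'j)=w_j\mathbb E_\rho[a_j]\,\alpha(j,I')\le(1+\gamma)w_j\mathbb E_\rho[a_j].$$

Summing gives $(1-\gamma)b_{I'}(J\cap J')\le(1+\gamma)(1-\delta)$. Combining these bounds with (10),

$$
\begin{aligned}
\mathbb E_\rho[\mathbf 1_YR_IR_{I'}(\phi-1)]
&\ge(1-\gamma)\big(b_I(J)+b_{I'}(J'\setminus J)\big)-\alpha(I,I')\\
&\ge2(1-\gamma)^4-(1+\gamma)(1-\delta)-(1+\gamma)\\
&\ge\delta-10\gamma=\delta/2.
\end{aligned}
$$

The auxiliary test $g=\rho\mathbf 1_Ya^Ia^{I'}\ge0$ therefore has

$$\mu[(1-\phi)g]\le-\tfrac12\delta\zeta M^{-2L}<-2\eta.$$

By (3), $N[g]<0$, which is impossible. This proves (8).

**Part 3: Approaching $\nu$.** By (6) and (8), some $\sigma$ satisfies

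$$\mathbb E_{\sigma'\sim\nu}\hat t(\sigma,\sigma')-\mathbb E_{\sigma'\sim v}\hat t(\sigma,\sigma')\ge2\xi.$$

Using $z-z^2/2\le\ln(1+z)\le z$ for $z\ge0$,

$$\mathrm{KL}(\nu\|v_\sigma)-\mathrm{KL}(\nu\|v)=\ln(1+\xi\,\mathbb E_v\hat t)-\mathbb E_\nu\ln(1+\xi\hat t)\le-2\xi^2+\xi^2/2<-\xi^2.$$

The divergence is nonnegative and starts at most $L\ln k$. Following these successors must therefore reach an informative distribution within the allowed number of steps. ∎

### B.3 Informative partitions lead to a clean cell

Let $\theta=1/(6L\ln M)$ and $\vartheta=\theta\kappa^2/100$. Define the potential

$$\Psi(\rho)=\sum_{\sigma=Ij}w^\sigma\,\mu[\rho a^\sigma]^{1-3\theta}\big(\mu[\rho a^I]\,\mu[\rho a_j]\,\mu[\rho]\big)^\theta.$$

Since $a_j\in[1/M,M]$, the term for $\sigma$ is within a factor $M^{3L\theta}=\sqrt e$ of $w^\sigma\mu[\rho a^\sigma]$. Consequently,

$$e^{-1/2}\mu[\rho\phi^L]\le\Psi(\rho)\le e^{1/2}\mu[\rho\phi^L],\tag{11}$$

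and that term is at least $\nu(\sigma)\Psi(\rho)/e$.

**Lemma 3.** *If $\mu[\rho]\ge\zeta$, $G(\rho)>0$ and $\rho$ is not clean, then some child $\rho'$ satisfies*

$$G(\rho')\ge\frac{\vartheta}{K}G(\rho),\qquad\frac{\Psi(\rho')}{G(\rho')}\le(1-\vartheta)\frac{\Psi(\rho)}{G(\rho)}.$$

*Proof.* Take the partition $\chi$ from Lemma 2. We have $\mu[\rho\chi_ma^A]=\mu[\rho a^A]\chi(A)_m$. So passing from $\Psi(\rho)$ to $\sum_m\Psi(\rho\chi_m)$ multiplies the term for $\sigma=Ij$ by

$$\sum_m\chi(\sigma)_m^{1-3\theta}\prod_{A\in\{\emptyset,I,j\}}\chi(A)_m^\theta\ \le\ 1-6\theta+2\theta\sum_{A\in\{\emptyset,I,j\}}\sum_m\sqrt{\chi(\sigma)_m\,\chi(A)_m}.$$

The inequality is weighted AM–GM.

Probability vectors satisfy $\sum_m\sqrt{p_mq_m}\le1-\|p-q\|_1^2/8$. By the triangle inequality, some $A$ has $\|\chi(\sigma)-\chi(A)\|_1\ge\Delta_\chi(\sigma)/2$. The multiplier is thus at most $1-\theta\Delta_\chi(\sigma)^2/16$. Summing over $\sigma$ and applying Jensen's inequality,

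$$\sum_m\Psi(\rho\chi_m)\le\Big(1-\frac{\theta\kappa^2}{16e}\Big)\Psi(\rho)\le(1-2\vartheta)\Psi(\rho).$$

On the other hand, $\sum_mG(\rho\chi_m)=G(\rho)$. Discard the pieces with $G(\rho\chi_m)<\vartheta G(\rho)/K$. The remaining values of $G$ are positive and sum to at least $(1-\vartheta)G(\rho)$. For one remaining piece, the ratio $\Psi/G$ is at most $(1-2\vartheta)/(1-\vartheta)\le1-\vartheta$ times that of $\rho$. ∎

*Proof of Proposition 2.* Set

$$d=\Big\lceil\frac1\vartheta\ln\frac{10M^L}{\delta\tau}\Big\rceil,\qquad\zeta=\delta(\vartheta/K)^d.$$

By (4) and (11), $G(1)\ge\delta$ and $\Psi(1)/G(1)\le5M^L/\delta$.

Start from the cell $1$ and apply Lemma 3 until a clean cell appears or $d$ steps have been taken. Along the way, $\mu[\rho]\ge G(\rho)\ge\zeta$. After $d$ steps, $\Psi(\rho)\le\tau G(\rho)/2\le\tau\mu[\rho]/2$, so $\rho$ is clean by (11).

It remains to count. Write $\Lambda=L\ln M$. Since $\xi=\Theta(\epsilon^2)$, each cell has $\exp(O(\Lambda^2\epsilon^{-4}))$ children. Since $\kappa=\Theta(\epsilon^4)$, the depth is $d=O(\Lambda^2\epsilon^{-8})$. The list sizes, $1/\zeta$, and the cost of all estimates are therefore $\exp(O(\Lambda^4\epsilon^{-12}))$. ∎

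## C Proofs for the Limits of Reductions

Notation in this appendix is independent of Appendices A and B.

### C.1 From matrices to OSLS instances

We consider matrices with finitely many rows $x$ and columns $v$. Densities and expectations are uniform. The matrix $s$ below describes the novel class, and the matrix $e$ makes supervised learning easy.

**Lemma 4.** *Let $\beta>0$, and let $m\ge(100k/\beta)^{12}$ be a power of two. Suppose matrices $s$ and $e$ satisfy the following conditions, for positive integers $r$ and $t$.*

*(A) $0\le s\le1/2$, and $\mathbb E_xs(x,v)\ge\beta$ for every $v$.*

*(B) $1-s(x,v)=\sum_jF_j(x)\omega_j(v)$, with at most $k$ terms. Here $F(x)$ is a probability vector, $\mathbb E_xF_j\ge1/(2k)$, and $\omega_j\in[1/2,3/2]$.*

*(C) $e(x,v)=\sum_{l\le r}A_l(x)B_l(v)$ with $|A_l|,|B_l|\le1$. The entries of $e$ are nonnegative integers, and $s=0$ wherever $e\ne0$.*

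*(D) There are at most $2^t$ sets of rows or of columns, each of density at most $1/m$, such that every nonempty all-zero rectangle of $e$ has a side contained in one of them.*

*Then some class $\mathcal H$ is SQ-learnable to any error $\epsilon$ at cost $2(r+1)(t+4)/\epsilon$, while the following task has SQ cost above $m^{1/8}$. The task is to distinguish an instance with no shift and no novel class from $\mathcal H$-separable instances with novel prevalence at least $0.8\beta$ and importance weights in $[1/3,2]$. All source class probabilities are at least $1/(5k)$.*

*Proof.* **Part 1: The class.** Sample $m$ rows and $m$ columns independently, treating repetitions as distinct. Put $t'=t+4$. A set in (D) receives at least $t'$ samples with probability at most $\binom m{t'}m^{-t'}\le1/t'!$, and $2^t/t'!\le1/24$.

Together with Hoeffding's inequality, this shows that some sample has the following properties, where $U$ is uniform on the sampled rows:

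- $e$ has no all-zero $t'\times t'$ submatrix;
- $U[F_j]\ge1/(4k)$ for all $j$;
- $U[s(\cdot,v)]\ge0.9\beta$ for all sampled $v$.

Fix this sample and let $\mathcal X$ be its rows. Identify the rows and the columns each with $\mathbb F_2^{\log_2m}$, and put $\chi_v(x)=(-1)^{\langle x,v\rangle}$. Let $\mathcal H$ consist of the zero function and all functions

$$h_v(x)=\mathbf 1\{e(x,v)=0\text{ and }\chi_v(x)=1\}.$$

**Part 2: The learner.** For any labeled distribution, let $D^+$ be its unnormalized restriction to positive examples. Query each $D^+[A_l]$ with tolerance $\tau$. This estimates $D^+[e(\cdot,v)]$ within $r\tau$ for all $v$ at once.

Let $V$ contain the columns whose estimate is at most $r\tau$. If the target is $h_v$, then $v\in V$. Every $v\in V$ has $D^+(e(\cdot,v)\ne0)\le2r\tau$.

If $|V|<t'$, query the errors of the zero function and of each $h_v$ with $v\in V$. The best estimate identifies a classifier of error at most $2\tau$.

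Otherwise, choose $t'$ columns of $V$. Fewer than $t'$ rows have $e=0$ on all of them. The other rows carry $D^+$-mass at most $2rt'\tau$. Query the $D^+$-mass of each of these few rows, and predict $1$ exactly on those whose estimate exceeds $\tau$. There are no false positives, and the error is at most $2(r+1)t'\tau$.

At most $r+t'$ queries are used. Taking $\tau=\epsilon/(2(r+1)t')$ proves the learning claim.

**Part 3: The instances.** The null instance has source distribution $U(x)F_j(x)$, target $U$ and no novel class. It is separated by the zero function.

For $v\ne0$, define the source distribution and novel part by

$$p_s^v(x,j)=U(x)(1-\chi_v(x))F_j(x),\qquad N_v=\frac{(1+\chi_v)\,s(\cdot,v)\,U}{Z_v}.$$

The source is a probability distribution because $U[\chi_v]=0$. Give class $j$ the importance weight $\omega_j(v)/Z_v$, where $Z_v$ normalizes the target. By (C), $h_v$ separates this instance. By (B), its target satisfies

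$$Z_vQ_v=\big[(1-\chi_v)(1-s)+(1+\chi_v)s\big]U=\Big[1-\chi_v\sum_j(2\omega_j(v)-1)F_j\Big]U.\tag{12}$$

Let $\xi=m^{-1/3}$. For $|g|\le1$, call $v$ *$g$-quiet* if $|U[\chi_vF_jg]|\le\xi$ for every $j$. By Parseval's identity, at most $km^{2/3}$ columns are not $g$-quiet.

Our alternatives are the nonzero $1$-quiet columns. There are at least $m/2$ of them. For each, $|Z_v-1|\le2k\xi$, so the importance weights lie in $[1/3,2]$. Source class probabilities are at least $1/(4k)-\xi\ge1/(5k)$. Since $s=\sum_j(1-\omega_j)F_j$, the novel prevalence is at least

$$\frac{0.9\beta-k\xi}{1+2k\xi}\ge0.8\beta.$$

All alternatives also satisfy $\pi_j\le2U[F_j]$, so one fixed vector $p$ serves for all of them in Theorem 1(ii).

**Part 4: Indistinguishability.** Let $v$ be a $g$-quiet alternative. By (12), its target expectation of $g$ is within $4k\xi$ of the null value. Each class-conditional expectation is within $2\xi/U[F_j]\le8k\xi$ of the null value. Both bounds are below $m^{-1/4}$.

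Fix the coins of an algorithm of cost at most $m^{1/8}$, and give it exact null answers. These answers are valid for all but $km^{2/3+1/8}$ alternatives, a fraction at most $2km^{-5/24}<1/3$. Averaging over the coins and a uniform alternative, the algorithm cannot succeed with probability $2/3$ in both cases. ∎

**Remark.** The class-conditionals above may be linearly dependent. One can give each source class a private point of mass $1/m$, on which all concepts vanish. This restores the full-rank condition of [9] and moves each expectation by at most $2/m$, so the same lower bound holds.

### C.2 Proof of Theorem 2

Let $b$ be even and let $q\ge2b$ be prime. Put $\Sigma=(\mathbb F_q^8)^b$. For $x,v\in\Sigma$, let $z_l(x,v)=-1$ if $\langle x_l,v_l\rangle=1$, and $z_l(x,v)=+1$ otherwise. Define

$$g(x,v)=\frac1b\sum_{l=1}^bz_l(x,v).$$

The function $g$ is typically close to $1$, but its zeros are hard to avoid.

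**Lemma 5.** *A rectangle in $\Sigma\times\Sigma$ that contains no zero of $g$ has density at most $q^{-2b}$.*

*Proof.* Let $(X,V)$ be uniform on a rectangle of density $\varrho>0$. Choose a maximal set $I\subseteq[b]$ such that some value of $(X_I,V_I)$ has probability at least $q^{-12|I|}$. The empty set qualifies, so such a set exists. Any value has probability at most $q^{-16|I|}/\varrho$, whence $\varrho\le q^{-4|I|}$.

Condition on this value. The variables $X$ and $V$ remain independent. By maximality, for every nonempty $J\subseteq[b]\setminus I$, each value of $(X_J,V_J)$ now has probability below $q^{-12|J|}$.

Take $c\in\mathbb F_q^{[b]\setminus I}$ with support $J\ne\emptyset$. The matrix with entries $\exp\big(\frac{2\pi i}{q}\sum_{l\in J}c_l\langle x_l,v_l\rangle\big)$ has orthogonal rows and operator norm $q^{4|J|}$. The Euclidean norms of the laws of $X_J$ and $V_J$ have product at most $q^{-6|J|}$. Hence

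$$\Big|\mathbb E\exp\Big(\frac{2\pi i}{q}\sum_{l\in J}c_l\langle X_l,V_l\rangle\Big)\Big|\le q^{-2|J|}.$$

The sum over all $c\ne0$ is at most $(1+1/q)^b-1<1$. By Fourier inversion, $(\langle X_l,V_l\rangle)_{l\notin I}$ takes every possible value.

If $|I|\le b/2$, some such value makes exactly half of the $z_l$ negative, giving a zero of $g$. Thus $|I|>b/2$, and $\varrho\le q^{-2b}$. ∎

*Proof of Theorem 2.* Choose a prime $q\in[100\ln kT,\ 200\ln kT]$, and set

$$b=2\Big\lfloor\frac{\ln T}{48\ln q}\Big\rfloor,\qquad n=\Big\lfloor\frac{\ln k}{18\ln q}\Big\rfloor.$$

Then $q\ge2b$ and $q\ge100n$. By taking $C_0$ large, we may assume that $b$ and $n$ exceed any required absolute constant.

For $x,v\in\Sigma^n$, define

$$s(x,v)=\frac12\prod_{i=1}^ng(x^i,v^i)^2,\qquad e(x,v)=\sum_{i=1}^n\mathbf 1\{g(x^i,v^i)=0\}.$$

We verify the conditions of Lemma 4.

**(A)** For every $v$, $\mathbb E_xg(x^i,v^i)\ge1-2/q$. Independence and Jensen's inequality give $\mathbb E_xs\ge\frac12(1-2/q)^{2n}\ge0.48$. Take $\beta=0.48$.

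**(B)** Given $x$, draw two positions independently and uniformly in each of its $n$ blocks. Let the label $j$ record these $2n$ positions and the entries of $x$ there. Let $F(x)$ be the law of $j$.

At most $(bq^8)^{2n}\le q^{18n}\le k$ labels can occur, and each has $\mathbb E_xF_j\ge(bq^8)^{-2n}\ge1/k$.

The label $j$ and the column $v$ determine the $2n$ signs $z$ at the recorded positions. Let $\omega_j(v)\in\{1/2,3/2\}$ be $1$ minus half their product. Averaging over the positions gives $\sum_jF_j(x)\omega_j(v)=1-s(x,v)$.

**(C)** We have

$$e(x,v)=\sum_{i\le n}\sum_{y\in\Sigma}\mathbf 1\{x^i=y\}\,\mathbf 1\{g(y,v^i)=0\},$$

with $r=nq^{8b}\le nT^{1/3}$ terms. Clearly $s=0$ wherever $e\ne0$.

**(D)** In each block, an all-zero rectangle of $e$ projects to a rectangle with no zero of $g$. By Lemma 5, the product of these projections has density at most $q^{-2bn}$. One of its sides is therefore a product set of density at most $q^{-bn}$. There are at most $2^r$ product sets on either side. Take $t=r+1$, and let $m$ be the largest power of two not exceeding $q^{bn}$.

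Since $q^n\ge k^{1/36}$ and $b$ is large, $m\ge(100k/\beta)^{12}$. Since $n\le q\le T^{1/100}$, we also have $8(r+1)(t+4)\le T$.

Lemma 4 now gives a learner with error $\epsilon$ at cost $T/(4\epsilon)$, and alternatives of prevalence at least $0.384>1/3$. Distinguishing them from the null costs more than

$$m^{1/8}=\exp\big(\Omega(bn\ln q)\big)=\exp\Big(\Omega\Big(\frac{\log k\,\log T}{\log\log kT}\Big)\Big).\qquad∎$$

### C.3 Proof of Theorem 3

We use a theorem of Nisan and Wigderson [20]: the log-rank conjecture holds if every Boolean matrix of rank $r$ has a monochromatic rectangle of density $\exp(-\mathrm{polylog}\,r)$.

Take a Boolean matrix. Complementing it if necessary, which increases the rank by at most one, assume that at least half its entries are ones. Keep the columns in which at least a quarter of the entries are ones. At least a third of the columns remain.

Call the resulting matrix $E$. Let $r$ be its rank and $\varrho$ the largest density of an all-ones rectangle. It suffices to prove $1/\varrho\le\exp(\mathrm{polylog}\,r)$.

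Choose $r$ columns $v_1,\dots,v_r$ spanning maximal volume. Cramer's rule gives

$$E(x,v)=\sum_{l\le r}E(x,v_l)B_l(v),\qquad|B_l(v)|\le1.$$

Set $s=E/(4r)$, $e=1-E$, $\beta=1/(16r)$ and $k=2r$. Define

$$F_{l,\pm}(x)=\frac{2\pm E(x,v_l)}{4r},\qquad\omega_{l,\pm}(v)=1\mp\frac{B_l(v)}2.$$

Direct substitution verifies (A) and (B), and (C) holds with $r+1$ terms.

A maximal all-zero rectangle of $e$ is determined by its row set. This set is the common zero set of at most $r+1$ columns of $e$. A Boolean matrix of rank $r$ has at most $2^r$ distinct columns, so there are at most $2^{r(r+1)}$ such rectangles. Each has a side of density at most $\sqrt\varrho$. Thus (D) holds with $t=r(r+1)$ and with $m$ the largest power of two not exceeding $\varrho^{-1/2}$.

If $m<(100k/\beta)^{12}$, then $1/\varrho\le\mathrm{poly}(r)$ and we are done. Otherwise, Lemma 4 gives a class with a learner of cost $\mathrm{poly}(r)$. A detector of error $\beta/4$, followed by one query of tolerance $\beta/10$, solves the distinguishing task of that lemma. The hypothesis of the theorem then gives $m^{1/8}\le\exp(\mathrm{polylog}\,r)$. Since $1/\varrho<4m^2$, the claim follows. ∎
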